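# Sharp Approximation Ratios for Feature Selection in Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far forward-backward selection of a structural basis can be from optimal. For $m$ records and a bounded number of categories, selection by collision probability has worst-case ratio $(52741/50400+o(1))\ln m$. This settles the approximation ratio of the set-cover greedy algorithm for the minimum test set problem. The ratio is found for every Rényi order, and Shannon's order is the only one that attains the optimal $\ln m$. For data with a response variable, we show that the approximation threshold for a smallest association basis is $2\ln m$, even when all variables are binary.

## 1 INTRODUCTION

A categorical data set often has far more variables than are needed to tell its records apart or to explain a response. Huang, Shi and Wang (2011) formalized the two kinds of reduction as *structural bases* and *association bases*. To obtain a structural basis they repeatedly add the variable that most lowers the collision probability $Ep$, and then delete redundant variables. They observe that a smallest basis can be expensive to find, but do not bound the size of the basis they obtain.

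For binary variables their forward step is the set-cover greedy algorithm for the minimum test set problem, studied by Moret and Shapiro (1985) and De Bontridder et al. (2003). The same rule is used to find keys in databases (Motwani and Xu (2007)). Viewing it as a covering of pairs of records gives a ratio of about $2\ln m$ for $m$ records. Berman, DasGupta and Kao (2005) obtained $1+\ln m$ with a different, entropy-like rule. They also showed that $(1-\varepsilon)\ln m$ is out of reach in polynomial time under a standard complexity assumption. Cui (2007) placed the ratio of the greedy rule itself between $1.0004609\ln m$ and $1.1354\ln m$. To our knowledge this gap has remained open.

We show that the leading constant is
$$1+\frac1{10}\Big(\frac12\sum_{t=1}^{10}\frac1t-1\Big)=\frac{52741}{50400}=1.046448\ldots,$$
and that backward deletion does not lower it. The upper bound develops Cui's idea that, among many unseparated pairs, most are separated by several variables of an optimal basis. The lower bound is an explicit construction that matches it at every scale.

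We solve the same problem for Rényi entropy of every order. The collision probability corresponds to order 2, and the Goodman–Kruskal $\tau$ corresponds to order 0. Both are asymptotically worse than order 1, as is every other order.

With a response variable, the task includes the minimum feature set problem of Almuallim and Dietterich (1994). Covering pairs again gives about $2\ln m$, while the hardness inherited from set cover (Feige (1998)) is $(1-\varepsilon)\ln m$. We prove that here the factor 2 cannot be removed.

Section 2 gives the definitions. Section 3 states the results without and with a response variable. Numerical values appear in Section 4, and Section 5 concludes. All proofs are in the Appendix.

## 2 Bases and Forward Selection

Consider a data set with categorical variables $\mathrm V=(V_1,\dots,V_n)$ and $m$ equally weighted records. When there is no response variable we assume that the records are distinct. Removing repeated records does not change the structural bases.

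A set $T$ of variables partitions the records into *classes*, on each of which all variables of $T$ are constant.

**Definition 2.1.** A set $T$ is a *structural basis* if all its classes are singletons and no proper subset of $T$ has this property.

For $\lambda\ge0$ put
$$\varphi(s)=\begin{cases}|s^\lambda-s|,&\lambda\ne1,\\ s\ln s,&\lambda=1,\end{cases}\qquad U(T)=\sum_{C\text{ a class of }T}\varphi(|C|).$$
Minimizing $U(T)$ is the same as maximizing the Rényi entropy of order $\lambda$ of the variables in $T$. The *gain* of a variable $V$ is $U(T)-U(T\cup\{V\})$.

**Definition 2.2.** *Selection of order $\lambda$* starts from $T=\emptyset$ and adds a variable of largest gain until $U(T)=0$. It then deletes variables, keeping $U(T)=0$, until a structural basis remains.

**Remark 2.3.** For $\lambda=2$ we have $U(T)=m^2Ep(T)-m$, where $Ep(T)=\sum_C(|C|/m)^2$. So order 2 is the procedure of Huang, Shi and Wang. For $\lambda=0$ we have $U(T)=(m-1)(1-\tau^{\mathrm V|T})$, where $\tau^{\mathrm V|T}$ is the Goodman–Kruskal association of the whole record with $T$.

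**Definition 2.4.** Let $\rho_\lambda(m,q)$ be the largest ratio of the size of the selected basis to the size of a smallest basis. The maximum is over all data sets with at least two and at most $m$ records, at most $q$ categories per variable, and all ways of breaking ties.

We write $H_t=1+\frac12+\dots+\frac1t$, and $H(x)$ for its piecewise linear interpolation. Limits are taken as $m\to\infty$ with $\lambda$ fixed.

## 3 Feature Selection

### 3.1 Without Response Variable

**Theorem 3.1.** *Let $2\le q=m^{o(1)}$.*

*(i) If $\lambda>1$, then $\rho_\lambda(m,q)=(c_\lambda+o(1))\ln m$, where*
$$c_\lambda=1+\max_{t\ge1}\frac{(1-1/\lambda)H_t-1}{t}>1.$$
*In particular, $c_2=52741/50400$.*

*(ii) If $\lambda=1$, then $\rho_1(m,q)=(1+o(1))\ln m$.*

*(iii) If $0\le\lambda<1$, then $\rho_\lambda(m,q)=m^{1-\lambda+o(1)}$.*

*The upper bounds hold even without backward deletion. The lower bounds use only binary variables, and for $\lambda>0$ they hold however ties are broken.*

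Part (ii) is essentially known (Wolsey (1982); Berman, DasGupta and Kao (2005)) and is included for comparison. The upper bound in (i) comes from a finer estimate.

**Theorem 3.2.** *Let $\lambda>1$ and $2\le q=m^{o(1)}$, and suppose a smallest basis has $k\ge2$ variables. Then the number of forward steps is at most*
$$k\left[\ln\frac mk+\Big(1-\frac1\lambda\Big)H\Big(\frac{\ln m}{\ln k}\Big)\ln k+o(\ln m)\right],$$
*uniformly in $k$.*

Some restriction on the number of categories is necessary.

**Theorem 3.3.** *For $\lambda\ge1$, $\rho_\lambda(m,m)=(\lambda+o(1))\ln m$.*

### 3.2 With Response Variable

Now let each record carry a nonconstant categorical response $Y$. For positive weights $\alpha_s$ summing to one, the association degree of Huang, Shi and Wang is
$$\tau_\alpha^{Y|T}=\sum_s\alpha_s\frac{E[p(Y=s|T)^2]-p(Y=s)^2}{p(Y=s)(1-p(Y=s))}.$$

**Definition 3.4.** An *association basis* is an inclusion-minimal set $T$ with $\tau_\alpha^{Y|T}=\tau_\alpha^{Y|\mathrm V}$.

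**Theorem 3.5.**

*(i) An association basis within a factor $1+2\ln m$ of the smallest can be found in polynomial time.*

*(ii) For no $\varepsilon>0$ can the factor $(2-\varepsilon)\ln m$ be guaranteed in polynomial time, unless satisfiability of formulas of size $\nu$ can be decided in randomized time $\nu^{O(\log\log\nu)}$. This remains true when all variables are binary and $Y$ is a binary function of them.*

Part (i) is the classical covering bound. Part (ii) adapts the set-cover reductions of Feige (1998) and Moshkovitz (2015). The added step is to distribute the labels between the two response categories, so that an inconsistent selection wastes half its variables.

## 4 EXAMPLES

**Example 4.1.** Comparing consecutive terms shows that the maximum in Theorem 3.1(i) is attained at the largest $t$ with $H_t\le 1+\lambda/(\lambda-1)$. This $t$ is always at least 3.

| $\lambda$ | $3/2$ | $2$ | $3$ | $\to\infty$ |
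|---|---|---|---|---|
| maximizing $t$ | 30 | 10 | 6 | 3 |
| $c_\lambda$ | $1.01105\ldots$ | $52741/50400$ | $199/180$ | $23/18$ |

**Example 4.2.** Take $\lambda=2$ and bounded $q$. By Theorem 3.2, the worst case can be approached only when a smallest basis has $m^{1/10+o(1)}$ variables. If it has $m^{o(1)}$ variables, the ratio is at most $(1+o(1))\ln m$.

## 5 CONCLUDING REMARKS

Selection by collision probability loses about 4.6 percent against Shannon entropy in the leading constant when the number of categories is bounded. It loses a factor 2 when that number is unrestricted. Selection by the Goodman–Kruskal $\tau$ of the whole record can lose a factor nearly linear in $m$. With a response variable, the simple covering of pairs is already asymptotically best possible.

These are asymptotic worst-case statements, and the error terms decay slowly. We have not determined the constant for $q=m^b$ with $0<b<1$.

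## APPENDIX

The gain of a variable is the sum of its gains on the classes. On a class of size $s$ in which its categories have positive proportions $p_v$, that gain is
$$s^\lambda\Big|1-\sum_vp_v^\lambda\Big|\quad(\lambda\ne1),\qquad s\,\mathrm{Ent}(p)\quad(\lambda=1),$$
where $\mathrm{Ent}$ is Shannon entropy.

A split into parts of sizes $a$ and $b$ gains $\psi(a,b)=\varphi(a+b)-\varphi(a)-\varphi(b)$. For $\lambda>0$ the function $\varphi$ is strictly convex. Hence $\psi$ increases in each argument, and every nontrivial split gains at least $\varphi(2)$. For $\lambda>1$,
$$\lambda ab^{\lambda-1}-a^\lambda\le\psi(a,b)\le\lambda a(a+b)^{\lambda-1}.\tag{1}$$

In all upper bounds, $B$ is a smallest basis and $k=|B|$. If $k=1$, selection ends in one step.

**Lemma A.1.** *Let $\lambda\ge1$ and $u\ge k$. Once $U\le u$, at most $k\ln(u/k)+O(k)$ forward steps remain.*

*Proof.* For $\lambda>1$ the functional $F(p)=1-\sum p_v^\lambda$ is subadditive (Daróczy (1970)). Indeed, by $p_x^\lambda\le p_x$ and concavity,
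$$F(X,Z)=F(X)+\sum_xp_x^\lambda F(Z|X=x)\le F(X)+F(Z).$$
Shannon entropy is subadditive as well.

Since $B$ separates all records, the gains of its variables on a class of size $s$ sum to at least $\varphi(s)$. So each step multiplies $U$ by at most $1-1/k$. After $\lceil k\ln(u/k)\rceil$ steps we have $U\le k$, and at most $k/\varphi(2)$ steps remain. $\square$

**Lemma A.2.** *Fix $\lambda>1$, $0<\eta<1$ and a positive integer $t_0$. There is a constant $M$ with the following property. If $1\le t\le t_0$ and a class has size $s\ge q^Mk^{t-1}$, then the gains of the variables of $B$ on it sum to at least $(1-\eta)^2\lambda t\,s^\lambda$.*

*Proof.* For $j\in B$ fix a most frequent category in the class. Let $e_j$ be the proportion of the class outside that category, and let $s^\lambda F_j$ be the gain of variable $j$. Then
$$F_j\ge1-(1-e_j)^\lambda-e_j^\lambda,\qquad F_j\ge1-(1-e_j)^{\lambda-1}.$$
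By the first inequality there is a constant $e_0\in(0,1)$ such that $F_j\ge(1-\eta)\lambda e_j$ whenever $e_j\le e_0$. Call these variables sparse and the others dense.

Each dense variable has $F_j\ge F_0:=1-(1-e_0)^{\lambda-1}$. So we may assume that there are at most $D:=\lambda t_0/F_0$ dense variables.

Records are determined by their values on $B$. Hence at most $q^D(kq)^{t-1}$ records of the class leave the most frequent category in fewer than $t$ sparse variables. This number is at most $\eta s$ if $M\ge D+t_0+\log_2(1/\eta)$. Therefore $\sum_{j\text{ sparse}}e_j\ge(1-\eta)t$, which proves the lemma. $\square$

**Proof of Theorem 3.2:**

Write $\beta=1-1/\lambda$. Fix $\eta,t_0$, take $M$ from Lemma A.2, and set
$$u_t=\eta^{-1}m\,(q^Mk^{t-1})^{\lambda-1}\quad(1\le t\le t_0),\qquad u_{t_0+1}=\infty.$$
Classes smaller than $q^Mk^{t-1}$ contribute at most $\eta u_t$ to $U$. So if $U\ge u_t$, Lemma A.2 shows that the next step lowers $\ln U$ by at least $(1-\eta)^3\lambda t/k$.

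Let $\ell_t$ be the logarithmic length of $[u_t,u_{t+1})\cap(0,m^\lambda]$. Since $U\le m^\lambda$, the number of steps begun with $u_t\le U<u_{t+1}$ is at most $1+k\ell_t/((1-\eta)^3\lambda t)$. Also
$$\ell_t\le(\lambda-1)\min\{\ln k,\ (\ln m-(t-1)\ln k)_+\}\quad(t<t_0),\qquad \ell_{t_0}\le(\lambda-1)\ln m.$$
Thus the number of steps begun with $U\ge u_1$ is at most
$$t_0+\frac{\beta k}{(1-\eta)^3}\Big[H\Big(\frac{\ln m}{\ln k}\Big)\ln k+\frac{\ln m}{t_0}\Big].$$
Since $u_1=m^{1+o(1)}$, Lemma A.1 bounds the other steps by $k[\ln(m/k)+o(\ln m)]$. Finally use $H(x)\le x$ and let $\eta\to0$, $t_0\to\infty$. $\square$

**Proof of Theorem 3.1, upper bounds:**

For (i) put $a=\ln k/\ln m$. Theorem 3.2 bounds the ratio by
$$\big(1-a+\beta aH(1/a)+o(1)\big)\ln m.$$
The function $1-a+\beta aH(1/a)$ is affine on each interval $[1/(t+1),1/t]$. Its maximum is therefore attained at some $a=1/t$, and equals $c_\lambda$.

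For (ii) apply Lemma A.1 with $u=m\ln m$.

For (iii) note that $\sum p_v^\lambda-1\ge(1-\lambda)\mathrm{Ent}(p)$. By subadditivity, the gains of $B$ sum to at least
$$(1-\lambda)\ln2\sum_{|C|\ge2}|C|^\lambda\ \ge\ (1-\lambda)(\ln 2)\,U^\lambda.$$
By concavity, each step lowers $U^{1-\lambda}$ by at least $(1-\lambda)^2(\ln2)/k$. As $U\le m$, there are $O(km^{1-\lambda})$ steps. $\square$

**Proof of Theorem 3.1, lower bounds in (i) and (ii):**

First let $\lambda>1$ and $\beta=1-1/\lambda$. Fix an integer $d\ge3$ and $0<\delta<1$. Let $k\to\infty$ through multiples of $(d+1)!$, and put
$$N=k^d,\qquad\theta=\delta(1+\delta)^{-\lambda-1}.$$
Implied constants depend only on $\lambda,d,\delta$.

The records form groups
$$G_*,\ G_d,\ \dots,\ G_1,\ G_0,\ W,$$
listed from highest to lowest. Each group is a union of *cells*. There are three kinds of binary variables:

- address variables, which separate the cells;
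- variables $O_1,\dots,O_k$, which separate the records inside each cell;
- decoys, indexed by certain sets of records called *chunks*.

We shall show that selection takes one decoy for every chunk.

**(1) A balanced code.** For $1\le t\le d+1$ put $K=k/t$, and divide $k$ coordinates into $t$ blocks of length $K$. Let $0\le y<K^t$ have base-$K$ digits $y_1,\dots,y_t$, least significant first. The word $\omega_t(y)$ has a single 1 in each block. It is at place $y_1$ in the first block and at place $y_1+y_i\bmod K$ in block $i\ge2$.

This code is injective. Among the words with $0\le y<s$, each coordinate equals 1 at most $s/K+1$ times.

**(2) The groups $G_t$, $1\le t\le d$.** Put
$$K=k/t,\qquad P=k^{d-t},\qquad\sigma=k^{t-\beta}\ln k.$$
Let $w=\lfloor\theta K\rfloor$ if $t\ge2$, and $w=1$ if $t=1$. Set $s_i=w\lfloor\sigma(1+\delta)^i/w\rfloor$, and let $R$ be the largest index with $s_R\le K^t/\ln k$. Then $s_i\sim\sigma(1+\delta)^i$ uniformly in $i$, and $R\sim\beta\ln k/\ln(1+\delta)$.

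The group $G_t$ has $P$ cells, each with records in positions $0\le y<s_R$. For $t\ge2$, the value of $(O_1,\dots,O_k)$ at position $y$ is $\omega_t(y)$. For $t=1$, its value at position $y$ of cell number $\pi$ is $\omega_1((y+\pi)\bmod k)$. In both cases,
$$O_j\text{ has at most }(1+o(1))Ps_i/K\text{ ones in the positions }y<s_i.\tag{2}$$
For $t\ge2$ this uses $s_i/K\to\infty$. For $t=1$ it uses $k\mid P$.

For $1\le i\le R$, *band* $i$ consists of the positions $s_{i-1}\le y<s_i$ in all cells. We divide these positions into runs and the cells into bundles. A chunk is one run in all cells of one bundle.

- If $t\ge2$, use $w$ equal runs and a single bundle.
- If $t=1$, use runs of length one and $\lfloor\theta k/(s_i-s_{i-1})\rfloor$ bundles, as equal as possible. Both the number and the sizes of the bundles tend to infinity.

In both cases a band has $(1+o(1))\theta K$ chunks, and a chunk $c$ of band $i$ has
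$$|c|\sim\frac{P\delta s_{i-1}}{\theta K}\tag{3}$$
records. The length of its run is both $o(s_{i-1})$ and $O(k^{t-1})$. Since $\ln(1+\delta)\le\delta$, the number of chunks in $G_t$ is at least
$$(1-o(1))(1+\delta)^{-\lambda-1}\,\frac{\beta k\ln k}{t}.\tag{4}$$

**(3) The other groups.** The cells of $G_0$ are pairs. Let $r_0=0$ and $r_i=\lfloor(1+\delta)^i\ln k\rfloor$ for those $i\ge1$ with $r_i\le N/k$. Band $i$ has $k(r_i-r_{i-1})$ pairs, shared equally among the $O_j$. On $G_0$, the variable $O_j$ equals 1 exactly on the first records of its own pairs.

Divide the first records of band $i$ into $\lfloor k(r_i-r_{i-1})/(r_i+1)\rfloor$ chunks, as equal as possible. Their sizes lie between $r_i+1$ and $(1+o(1))r_i$. The number of chunks in $G_0$ is at least
$$(1-o(1))(1+\delta)^{-1}(d-1)k\ln k.\tag{5}$$

The group $W$ has one *witness pair* for each chunk of $G_1,\dots,G_d$, so $|W|=O(k\ln k)$. On $W$, the variable $O_1$ indicates the first record of each pair, and the other $O_j$ vanish.

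So far there are at most $m_0=(d+3)N$ records. Each $O_j$ has $O(N/k)$ ones among them, and each chunk has $O(N/k)$ records.

Take $h=O(\ln k)$ address variables $A_1,\dots,A_h$, giving the cells distinct addresses in $\{0,1\}^h$ with at least two ones. Finally, $G_*$ has $h+1$ cells of size $m_0$, with addresses $0,e_1,\dots,e_h$, where the $e_i$ are unit vectors. The $O_j$ encode the positions in these cells by $\omega_{d+1}$.

The number of records is $m=O(N\ln k)$. The $k+h$ variables $O_j$ and $A_i$ separate all of them.

**(4) The decoys.** For each $j\le k$ and each chunk $c\subset G_t$, $0\le t\le d$, define $D_{j,c}$ as follows.

- On the groups above $G_t$ it equals $O_j$.
- On $G_t$ it is the indicator of $c$.
- If $t\ge1$, it equals 1 on the first record of the witness pair of $c$.
- Everywhere else it is 0.

**(5) The addresses are selected first.** Suppose only address variables have been selected, and $A_i$ is not among them. The cells with addresses $0$ and $e_i$ lie in one class, so $A_i$ gains at least $\psi(m_0,m_0)=\varphi(2)m_0^\lambda$. Each $O_j$ and each decoy has $O(m/k)$ ones. By (1) it gains $O(m^\lambda/k)=o(m_0^\lambda)$.

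**(6) One decoy is then selected for each chunk.** We claim that the chunks are used group by group from $G_d$ to $G_0$, and within a group in decreasing order of bands. Suppose this has held so far, and let band $i$ of $G_t$ be the first with an unused chunk.

Let $\Gamma$ be the largest gain of any $O_j$ on the groups above $G_t$. No variable gains more than $\Gamma$ there, because the indicator of a used chunk gains nothing. For every chunk $c\subset G_t$, some $D_{j,c}$ gains exactly $\Gamma$ there. So it suffices to show that, on $G_t$ and the lower groups, the largest gain is attained only by decoys of unused chunks of band $i$.

Suppose $t\ge1$. In each cell of $G_t$, the records outside used chunks form one class, its *main part*. Let $s$ be the largest size of a main part, so $s_{i-1}<s\le s_i$. Cells in the same bundle of band $i$ have main parts of equal size. Hence some unused chunk $c$ of band $i$ lies entirely in main parts of size $s$. By (1) and (3), its gain is
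$$(1+o(1))\lambda|c|s^{\lambda-1}\ \ge\ (1+\delta-o(1))\,\lambda Ps_i^\lambda/K.\tag{6}$$
We compare this with the other candidates.

- A decoy of a used chunk gains nothing on these groups.
- A chunk $c'$ in a band of smaller index gains at most $\lambda|c'|s^{\lambda-1}$, and $|c'|\le(1+o(1))|c|/(1+\delta)$. Its witness pair adds the same amount as that of $c$.
- Each $O_j$, and each decoy of a lower group, gains at most $(1+o(1))\lambda Ps_i^\lambda/K$ on the main parts, by (1) and (2). All other classes in $G_t$ and below have size $O(k^{t-1})$, and the variable has $O(N/k)$ ones on them. Its gain there is $O(Nk^{(t-1)(\lambda-1)}/k)$.

The last quantity is negligible beside (6), because
$$P\sigma^\lambda=Nk^{(t-1)(\lambda-1)}(\ln k)^\lambda.$$
This proves the claim for $t\ge1$.

If $t=0$, all witness pairs are already separated. An unused chunk of band $i$ separates more than $r_i$ pairs. Each $O_j$ separates at most $r_i$ of the remaining pairs, and chunks in bands of smaller index have fewer than $r_i$ records. The claim follows.

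**(7) No decoy is deleted.** At each step in $G_0$, the index $j$ of the selected decoy attains $\Gamma$. While the higher groups are not fully separated, $\Gamma>0$, so this index has not been used before in $G_0$. The higher groups are therefore fully separated after at most $k$ such steps.

By (5), $G_0$ has more than $k$ chunks. So forward selection stops exactly when the chunks are exhausted, and no $O_j$ is selected. Each selected decoy is the only selected variable that separates its witness pair, or its own pairs in $G_0$. It cannot be deleted.

By (4) and (5), the selected basis has at least
$$(1-o(1))(1+\delta)^{-\lambda-1}(d-1+\beta H_d)\,k\ln k$$
variables. A smallest basis has at most $(1+o(1))k$ variables, and $\ln m\sim d\ln k$.

Choose $d$ to attain the maximum in $c_\lambda$, which is allowed by Example 4.1, and let $\delta\to0$. For an arbitrary bound on the number of records, use the largest admissible $k$. This proves (i).

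For $\lambda=1$, omit $G_1,\dots,G_d$ and $W$. In step (5) the competing gains are $O(m\ln m/k)=o(m_0)$, and the argument for $G_0$ is unchanged. The ratio is at least $(1-o(1))(1+\delta)^{-1}(1-1/d)\ln m$. Letting $\delta\to0$ and $d\to\infty$ proves (ii). $\square$

**Proof of Theorem 3.1, lower bound in (iii):**

For $\lambda=0$, take as variables the binary digits of the record number and the indicators of single records. As long as only indicators have been selected, at most one class is not a singleton, and no variable gains more than 1. Selection may thus take $m-1$ indicators, none of which can be deleted. The digits give a basis of size at most $\lceil\log_2m\rceil$.

Now let $0<\lambda<1$ and $c=\varphi(2)$. Here $\psi(a,b)\le\min(a,b)^\lambda$ and $\psi(a,a)=ca^\lambda$, and halving is the best binary split of a class.

For a large integer $\ell$ put
$$h=\lceil\lambda\ell+2\log_2\ell\rceil,\qquad J=1+\lfloor2^{\ell-h-1}/h\rfloor.$$
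The records form $J$ batches of pairs. The pairs of batch 1 are labelled by the nonzero binary words of length $\ell$. Those of each later batch are labelled by the nonzero words of length $h$. Let $N_b$ be the number of pairs in batch $b$. The later batches contain at most $2^\ell/h$ records in total, so $m\le3\cdot2^\ell$.

Divide the pairs of each batch into $h$ parts, as equal as possible. The variables are listed below, and are 0 wherever unspecified.

- $D_{1,i}$, $i\le\ell$, is the $i$th digit of the label on batch 1.
- $D_{b,i}$, for $2\le b\le J+1$ and $i\le h$, is the $i$th digit on batch $b$, if that batch exists. It also equals 1 on the first record of each pair in part $i$ of batch $b-1$.
- $L_1,\dots,L_\ell$ give distinct nonzero words to the pairs outside batch 1.
- $O_1,\dots,O_{2h}$ share the pairs of each batch as equally as possible. Each indicates the first records of its own pairs.

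The variables $D_{1,i}$, $L_i$ and $O_j$ separate all records, so a smallest basis has $O(\ell)$ variables.

Suppose that $e<\ell$ of the $D_{1,i}$ have been selected, and nothing else. There are $2^e$ classes. Another $D_{1,i}$ splits each into two parts of size at least $2^{\ell-e}$, and gains at least $c\,2^e2^{(\ell-e)\lambda}$. Every variable other than the $D_{1,i}$ has at most $3\cdot2^\ell/h$ ones. By concavity it gains at most $(3/h)^\lambda2^e2^{(\ell-e)\lambda}$. So the $D_{1,i}$ are selected first.

Next suppose the selected variables are all the $D_{b',i}$ with $b'<b$, together with some but not all of the $D_{b,i}$, where $b\ge2$. The classes that are not singletons are of three kinds:

- the unseparated pairs of batch $b-1$;
- subcubes of batch $b$;
- at most one class containing all remaining records.

Let $E$ be the gain from halving all the subcubes. An unselected $D_{b,i}$ gains at least $E+c\lfloor N_{b-1}/h\rfloor$. Every variable other than the $D_{b,i}$ gains at most
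$$E+m^\lambda+c\lceil N_{b-1}/(2h)\rceil.$$
This is smaller, since $m^\lambda=o(N_{b-1}/h)$.

So selection takes exactly the variables $D_{b,i}$. Each one with $b\ge2$ is the only selected variable separating its part of batch $b-1$. The ratio is at least $Jh/O(\ell)=m^{1-\lambda-o(1)}$. $\square$

**Proof of Theorem 3.3:**

The upper bound follows from Lemma A.1. For $\lambda=1$ the lower bound is in Theorem 3.1.

Let $\lambda>1$ and fix a large integer $k$. For $1\le i\le L$ take $k$ cells of size
$$s_i=\big\lceil(1+1/(k-2))^{i/\lambda}\ln m\big\rceil,$$
with $L$ as large as $m$ records allow. Then $L\ge(1-o(1))\lambda(k-2)\ln m$.

One variable $A$ names the cell. The variable $O_j$ numbers the records within the $j$th cell of each size, and $D_i$ numbers the records within each cell of size $s_i$. Both are 0 elsewhere. The $k+1$ variables $A,O_1,\dots,O_k$ separate all records.

Let $m'$ be the actual number of records. At the first step, $A$ gains at least $(1-k^{1-\lambda})m'^\lambda$. Every other variable is nonzero on a fraction $O(1/k)$ of the records and gains $O(m'^\lambda/k)$. So $A$ is selected.

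Since $\varphi(s_{i-1})/\varphi(s_i)\to(k-2)/(k-1)$ uniformly in $i$, we have $\sum_{i'\le i}\varphi(s_{i'})<k\varphi(s_i)$. Hence $D_L,\dots,D_1$ are selected in turn, and none can be deleted. The ratio is at least $L/(k+1)$. Let $k\to\infty$. $\square$

**Proof of Theorem 3.5:**

**(1) The upper bound.** We have
$$E[p(Y=s|\mathrm V)^2]-E[p(Y=s|T)^2]=E\big[(p(Y=s|\mathrm V)-p(Y=s|T))^2\big].$$
So $T$ retains the full association exactly when it separates every two observed values of $\mathrm V$ that have different conditional distributions of $Y$. This is a set-cover problem with fewer than $m^2$ elements. The greedy bound of Johnson (1974), followed by deletion, gives (i).

**(2) Label cover.** For (ii) we use the following consequence of the PCP theorem and parallel repetition (Arora et al. (1998); Raz (1998); see Feige (1998) for regularity).

*There is $c>0$ such that, for every integer $u\ge1$, a formula of size $\nu$ can be transformed in time $\nu^{O(u)}$ into the following data: a biregular bipartite multigraph with sides $\mathcal A,\mathcal B$; label sets $\Sigma_{\mathcal A},\Sigma_{\mathcal B}$ of size $2^{O(u)}$; and a map $\pi_e:\Sigma_{\mathcal A}\to\Sigma_{\mathcal B}$ for each edge $e$. A labelling of the vertices satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise none satisfies more than a fraction $2^{-cu}$.*

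By taking disjoint copies, assume $|\mathcal A|\ge\nu$. Let $0<\varepsilon<1$, $\eta=\varepsilon/3$ and $r=\lceil10/\eta\rceil$. Take $u=\lceil C\log\log\nu\rceil$ with $C$ a large constant.

**(3) The data set.** A *star* is an ordered list $(e_1,\dots,e_r)$ of edges at one vertex of $\mathcal B$, with repetitions allowed. Let $a_i\in\mathcal A$ be the other end of $e_i$. Regard $\Sigma_{\mathcal B}$ as a subset of a binary vector space of dimension $O(u)$. A *cell* is a star together with an affine map $\chi:\Sigma_{\mathcal B}\to\{0,1\}$. Let $Q=\nu^{O(u)}$ be the number of cells, and put
$$M=(2Q\nu)^{\lceil4/\varepsilon\rceil},\qquad\Lambda=\ln M=O(u\log\nu).$$

Draw a list $\Omega$ of $M$ independent uniform maps $\Sigma_{\mathcal B}\to\{1,\dots,r\}$. With probability $1-o(1)$ it has the following property:

(∗) For every map from at most $(1-\eta/5)r\Lambda$ labels to $\{1,\dots,r\}$, some $\omega\in\Omega$ disagrees with it on all these labels.

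Indeed, a single $\omega$ does so with probability at least $(1-1/r)^{(1-\eta/5)r\Lambda}\ge M^{-1+\eta/10}$. All $M$ fail with probability at most $\exp(-M^{\eta/10})$, and there are only $\exp(O(u\Lambda))$ maps to consider.

There is one record for each cell, each $y\in\{0,1\}$ and each $\omega\in\Omega$. Its response is $y$. Thus $m=2QM$ and $\ln m\le(1+\varepsilon/4)\Lambda$.

We take $\lceil\log_2Q\rceil=o(|\mathcal A|)$ binary variables naming the cell. For $a\in\mathcal A$ and $x\in\Sigma_{\mathcal A}$ we also take a binary variable $V_{a,x}$. It equals 1 on a record exactly when, for some $i$,
$$a_i=a,\qquad\chi(\pi_{e_i}(x))=y,\qquad\omega(\pi_{e_i}(x))=i.$$

**(4) Satisfiable formulas.** Take a labelling that satisfies every edge. Select the cell variables and, for each $a$, the variable $V_{a,x}$ with $x$ the label of $a$.

In a given cell all the labels of the $a_i$ project to the same $z$. A record with $y=\chi(z)$ has a selected $V_{a,x}$ equal to 1, namely the one with $a=a_{\omega(z)}$. A record with $y\ne\chi(z)$ has none. So $(1+o(1))|\mathcal A|$ variables determine $Y$.

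An algorithm with ratio $(2-\varepsilon)\ln m$ therefore returns at most $(2-\eta)|\mathcal A|\Lambda$ variables that determine $Y$, once $\nu$ is large.

**(5) Unsatisfiable formulas.** Assume (∗), and let $T$ have at most $(2-\eta)|\mathcal A|\Lambda$ variables. Put $L(a)=\{x:V_{a,x}\in T\}$. By regularity and Markov's inequality, a fraction at least $\eta/4$ of the stars satisfy
$$\sum_i|L(a_i)|\le(2-\eta/2)r\Lambda.\tag{7}$$

We claim that for one of these stars the sets $\pi_{e_i}(L(a_i))$ are pairwise disjoint. Suppose not. Then two independent random edges at a random vertex of $\mathcal B$ have, with probability at least $\eta/(4r^2)$, lists of size at most $2r\Lambda$ with intersecting projections.

Label each $a$ at random from $L(a)$. Independently, label each $b$ by choosing a random edge at $b$ and projecting a random member of the list at its other end. Use arbitrary labels where a list is empty. The expected fraction of satisfied edges is at least $\eta/(16r^4\Lambda^2)$. For large $C$ this exceeds $2^{-cu}$, a contradiction.

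Fix such a star and let $Z$ be the union of its projected lists. Each $z\in Z$ comes from a unique position $i(z)$. The values of a uniform affine map are pairwise independent fair bits. So some $\chi$ takes each of its two values on at most $(|Z|+\sqrt{|Z|})/2$ members of $Z$. By (7), this is at most $(1-\eta/5)r\Lambda$ for large $\nu$.

For each $y\in\{0,1\}$, property (∗) gives $\omega_y\in\Omega$ with $\omega_y(z)\ne i(z)$ for all $z\in Z$ such that $\chi(z)=y$. The two corresponding records lie in one cell, and every $V_{a,x}\in T$ vanishes on both. Their responses differ, so $T$ does not determine $Y$.

We can thus decide satisfiability by running the algorithm and checking whether its output determines $Y$ and has at most $(2-\eta)|\mathcal A|\Lambda$ variables. The total time is $\nu^{O(\log\log\nu)}$. $\square$

## REFERENCES

Almuallim, H. and Dietterich, T. G. (1994). Learning Boolean concepts in the presence of many irrelevant features. *Artificial Intelligence* 69, 279–305.

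Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45, 501–555.

Berman, P., DasGupta, B. and Kao, M.-Y. (2005). Tight approximability results for test set problems in bioinformatics. *J. Comput. System Sci.* 71, 145–162.

Cui, P. (2007). A tighter analysis of setcover greedy algorithm for test set. arXiv:0705.1750.

Daróczy, Z. (1970). Generalized information functions. *Information and Control* 16, 36–51.

De Bontridder, K. M. J., Halldórsson, B. V., Halldórsson, M. M., Hurkens, C. A. J., Lenstra, J. K., Ravi, R. and Stougie, L. (2003). Approximation algorithms for the test cover problem. *Math. Programming* 98, 477–491.

Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* 45, 634–652.

Huang, W., Shi, Y. and Wang, X. (2011). Nominal association measures for categorical data. arXiv:1109.2553.

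Johnson, D. S. (1974). Approximation algorithms for combinatorial problems. *J. Comput. System Sci.* 9, 256–278.

Moret, B. M. E. and Shapiro, H. D. (1985). On minimizing a set of tests. *SIAM J. Sci. Statist. Comput.* 6, 983–1003.

Moshkovitz, D. (2015). The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing* 11, 221–235.

Motwani, R. and Xu, Y. (2007). Efficient algorithms for masking and finding quasi-identifiers. Stanford University.

Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27, 763–803.

Wolsey, L. A. (1982). An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 385–393.
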